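\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,float}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\floatstyle{ruled}
\newfloat{algorithm}{tbhp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sfy}{\Sigma_{f|y}}
\newcommand{\hSfy}{\widehat\Sigma_{f|y}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}

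\begin{document}

\title{Sufficient Forecasting with Factors of Arbitrary Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a time series that depends, through an unknown link, on $L$ linear indices of $K$ latent factors, which also drive $p$ predictors observed over $T$ periods. Fan, Xue and Yao estimated the sliced covariance matrix of the factors and the forecasting directions at the rate $p^{-1/2}+T^{-1/2}$ when all factors are pervasive. We let the factor strengths $\lambda_1>\cdots>\lambda_K$ have arbitrary and different orders. Under moment and mixing conditions and a generic rank condition, we show that the minimax rate is
\[
\frac1{\lambda_K}+\frac1{\sqrt T}\prod_{0\le j<K/L}\Big(1+\frac{p}{T\lambda_{K-jL}^2}\Big),
\]
with no logarithmic gap. Thus only every $L$-th strength matters, counted from the weakest, and a link with more indices tolerates weaker factors. One estimator attains the rate without knowing the strengths. It is root-$T$ consistent as soon as $\lambda_K\gtrsim\sqrt T+\sqrt{p/T}$, and it remains consistent in models where the estimator based on principal components converges to zero.
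\end{abstract}

\section{Introduction}

Factor models are the standard device for forecasting one series from a large panel. \cite{sw} regress the target on the leading principal components of the predictors, which produces a single linear index. The sufficient forecasting of \cite{fxy} applies the sliced inverse regression of \cite{li} to the same components, and so accommodates several indices and an unknown link. Their main result, Theorem 3.1, estimates the sliced covariance matrix $\Sfy$ of the factors and its leading eigenvectors at the rate $p^{-1/2}+T^{-1/2}$. \cite{yyx} and \cite{lxyy} later allowed the number $K$ of factors to grow, and the latter also used higher inverse moments. This theory treats the factors as pervasive. That is, the eigenvalues $\lambda_1\ge\cdots\ge\lambda_K$ of $B'B$, where $B$ is the loading matrix, all have order $p$.

Many panels contain a few strong factors together with much weaker ones. For linear forecasting, this situation has received considerable attention. \cite{bn23} analyzed principal components with weaker loadings. \cite{juy} obtained the limit law and the bias of factor-augmented regression with unequal strengths, assuming $\lambda_K\gg\sqrt p+p/\sqrt T$. \cite{gxz} screened the predictors to find subsets on which a weak factor is strong. These approaches rest on consistent estimates of the factors. For diffuse loadings, principal components lose track of a factor once its strength falls below the order $\sqrt{p/T}$ \citep{bbp,paul,onatski}. We know of no work that gives the optimal accuracy of sufficient forecasting without pervasiveness.

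In this work, we determine that accuracy for every profile of separated strengths. Put $\rho_k=p/(T\lambda_k^2)$ and, for a positive integer $J$,
\begin{equation}\label{rate}
\omega_J=\lambda_K^{-1}+T^{-1/2}\prod_{0\le j<K/J}(1+\rho_{K-jJ}).
\end{equation}
With $L$ indices, and under a rank condition that holds for almost every central subspace covered by the slice means, the minimax rate is $\min(1,\omega_L)$. If $\lambda_K\gtrsim\sqrt{p/T}$, then $\omega_L$ has order $\lambda_K^{-1}+T^{-1/2}$, however large $\lambda_1/\lambda_K$ may be. Below that level the rate deteriorates gradually, and only the strengths $\lambda_K,\lambda_{K-L},\lambda_{K-2L},\ldots$ enter. For pervasive factors it reduces to $p^{-1}+T^{-1/2}$, an order familiar from linear factor-augmented regression \citep{bn06}. The novelty lies in the remaining cases.

In summary, we make two contributions. The first is an estimator that attains \eqref{rate} and adapts to all $K$ strengths. The second is a matching lower bound for each $p$, $T$ and profile of strengths, both for $\Sfy$ and for the central subspace.

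Several ingredients are borrowed. Multiplying inverse regression moments repeatedly by a covariance matrix is the idea of \cite{clc} and \cite{lct}. It is related to partial least squares and to the filter of \cite{kp}. \cite{kv} used products of moments from independent observations to estimate an explained variance when the regression vector cannot be learned. Recovering a common signal from three noisy measurements is classical in factor analysis \citep{ar}. Our lower bound uses the bidiagonalization of \cite{gk} and the information-percolation method of \cite{ab} and \cite{pw}.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 works out some examples. Section 5 discusses limitations. All proofs are in the Appendix.

\section{Sufficient forecasting without pervasiveness}

\subsection{Factor models and forecasting}

We observe $(x_t,y_t)$, $t=1,\ldots,T$, from the model of \cite{fxy}:
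\begin{align}
y_{t+1}&=h(\phi_1'f_t,\ldots,\phi_L'f_t,\epsilon_{t+1}),\label{m1}\\
x_t&=Bf_t+u_t.\label{m2}
\end{align}
Here $x_t\in\R^p$, the factors $f_t\in\R^K$ are latent, $B=(b_1,\ldots,b_p)'$, the link $h$ is unknown, and the error $\epsilon_{t+1}$ may be a vector. The orthonormal columns of $\Phi=(\phi_1,\ldots,\phi_L)$ span the central subspace, whose projection matrix is $\Pi=\Phi\Phi'$. We use the canonical normalization
\begin{equation}\label{norm}
Ef_t=0,\qquad \cov(f_t)=I_K,\qquad B'B=\Lambda=\diag(\lambda_1,\ldots,\lambda_K),
\end{equation}
with $\lambda_1>\cdots>\lambda_K>0$. It leaves the sign of each factor free. Throughout, $Q$ denotes a diagonal matrix of signs.

Cut the range of $y_{t+1}$ into intervals $I_1,\ldots,I_H$ of equal probability. Let $g_t\in\R^H$ have entries $\sqrt H\,1\{y_{t+1}\in I_h\}$, and put $\Theta=Ef_tg_t'$. The sliced covariance matrix is
\[
\Sfy=\frac1H\sum_{h=1}^HE(f_t\mid y_{t+1}\in I_h)E(f_t\mid y_{t+1}\in I_h)'=\Theta\Theta'.
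\]
Under the linearity condition, its column space lies in the central subspace \citep{li}. If it has rank $L$, its leading eigenvectors $\psi_1,\ldots,\psi_L$ are the sufficient directions. The moments accessible from the data are
\[
m=Ex_tg_t'=B\Theta,\qquad \Sigma_x=\cov(x_t)=BB'+\Sigma_u .
\]

\subsection{The estimator}

The columns of $m$ supply at most $L$ linear combinations of the columns of $B$. Multiplication by a sample covariance matrix supplies further ones, but amplifies the noise. We can therefore build a matrix $W$ that equals $B$ plus noise, and the noise may be far larger than $B$. We build three such matrices from separate parts of the sample. Their noise terms are nearly orthogonal, so the cross products should reproduce the identities $B'B=\Lambda$ and $B'(BB')B=\Lambda^2$. We fit these identities, with a penalty that bounds the effect of the noise.

Let $n=\lfloor(T-1)/(6K+10)\rfloor$. Take $3K+5$ blocks of $n$ consecutive pairs $(x_t,y_{t+1})$, each followed by a gap of $n$ periods. On a block, define
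\[
S=\frac1n\sum_tx_tx_t',\qquad \widehat m=\frac1n\sum_tx_t\widehat g_t',
\]
where $\widehat g_t$ is $g_t$ with the cut points replaced by the sample quantiles of that block. In time order, the blocks are used as follows. The first gives the $p\times K$ matrix $\widehat V$ of leading orthonormal eigenvectors of its $S$. For $a=1,2,3$ in turn, the next $K+1$ blocks give $\widehat m^a,S_1^a,\ldots,S_K^a$. The last block gives $S_*$ and $\widehat m_*$.

A \emph{candidate} consists of a matrix $D=\diag(d_1,\ldots,d_K)$ with $d_1\ge\cdots\ge d_K\ge1$ and, for each $a$, a $(K+H)\times K$ matrix $G_0^a$ and $K\times K$ matrices $G_j^a,\widetilde G_j^a$, $1\le j\le K$. The $K\times K$ matrices must have spectral norm at most one. A candidate generates
\begin{equation}\label{rec}
W_0^a=(\widehat V,\widehat m^a)G_0^a,\qquad U_j^a=W_{j-1}^a\widetilde G_j^a,\qquad W_j^a=W_{j-1}^aG_j^a+S_j^aU_j^a,
\end{equation}
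and we write $W^a=W_K^a$. With $\|\cdot\|$ the spectral norm and $\|U\|_*^2=\tr\{U'(I+S_*)U\}$, put
\[
\gamma=(1+p/T)^{1/2},\qquad \beta=\max_a\|G_0^a\|,\qquad \tau=\beta+\max_{a,j}\|U_j^a\|_* .
\]
The criterion is $\cC=\Fit+\Pen$, where
\begin{align}
\Fit&=\max_{a<b}\Big\{\|D^{-1/2}W^{a\prime}W^bD^{-1/2}-I\|+\|D^{-1}W^{a\prime}S_*W^bD^{-1}-I\|\Big\},\label{fit}\\
\Pen&=\frac{\beta^2+\gamma\tau^2/\sqrt T}{d_K}+\frac{\max_a\|W^aD^{-1}\|_*^2}{\sqrt T}.\label{pen}
\end{align}

\begin{algorithm}[H]
\caption{Sufficient forecasting with factors of unknown strengths}\label{alg}
\begin{itemize}
\item Step 1: Compute the block statistics $\widehat V$, $\widehat m^a$, $S_j^a$, $S_*$ and $\widehat m_*$.
\item Step 2: Choose a candidate for which $\cC$ is within $T^{-1/2}$ of its infimum.
\item Step 3: Set $\widehat\Theta=D^{-1}W^{1\prime}\widehat m_*$ and $\hSfy=\widehat\Theta\widehat\Theta'$.
\item Step 4: Return the $L$ leading eigenvectors $\widehat\psi_j$ of $\hSfy$ and $\widehat\Pi=\sum_{j\le L}\widehat\psi_j\widehat\psi_j'$.
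\end{itemize}
\end{algorithm}

\subsection{Choices of tuning parameters}

As in \cite{fxy}, we take $K$, $L$ and $H$ to be fixed and known. The value of $L$ is used only in Step 4. The slice means sum to zero, so $\Sfy$ can have rank $L$ only if $H\ge L+1$. Nothing else has to be chosen, and in particular the strengths are not inputs.

The criterion depends on the data through inner products among a bounded number of vectors. Step 2 is nonconvex, but its dimension depends only on $K$ and $H$. Since $\cC$ is continuous, a measurable choice can be made from a countable dense set of candidates.

\section{Asymptotic properties}

The model may vary with $(p,T)$, while the constants $M$ and $q$ below stay fixed. All $O_p$ bounds hold along every such sequence of models, and are therefore uniform.

\subsection{Assumptions}

\begin{assum}[Factors and loadings]\label{a1}
The normalization \eqref{norm} holds, and $\lambda_k\ge(1+1/M)\lambda_{k+1}$ for $k<K$. The conditional mean $E(f_t\mid\Phi'f_t)$ is linear in $\Phi'f_t$.
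\end{assum}

There is no upper bound on $\lambda_1/\lambda_K$ and no condition on individual loadings. The separation quantifies the usual requirement that the entries of $B'B$ be distinct.

\begin{assum}[Data generating process]\label{a2}
The processes $\{f_t\}$, $\{u_t\}$ and $\{\epsilon_{t+1}\}$ are strictly stationary and mutually independent. The strong mixing coefficients of $\{(f_t,u_t,\epsilon_{t+1})\}$ satisfy $\alpha(s)\le Me^{-s/M}$. The target has a continuous distribution function $F_y$, and
\[
E\big[\|f_t\|\,1\{|F_y(y_{t+1})-h/H|\le\eta\}\big]\le M\eta\qquad(1\le h<H,\ \eta>0).
\]
\end{assum}

The last bound holds if $E(\|f_t\|\mid y_{t+1})$ is bounded near the cut points. It accounts for the use of sample quantiles.

\begin{assum}[Moments]\label{a3}
We have $Eu_t=0$. For some $q>4$, $E\|f_t\|^q\le M$ and $E|v'u_t|^q\le M$ for every unit vector $v$.
\end{assum}

This allows serial and cross-sectional dependence of unknown form. It holds, for example, if $u_t=\Sigma_u^{1/2}e_t$, where $\|\Sigma_u\|$ is bounded and $e_t$ has independent standardized entries with bounded $q$-th moments. Our moment conditions and those of \cite{fxy} are not nested. They bound fourth moments of $f_t$, eighth moments of the coordinates of $u_t$, the $\ell_1$ norm of $\Sigma_u$ and the fluctuations of $u_s'u_t$. They also normalize the sample covariance of the factors.

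The last condition concerns the position of the central subspace relative to the factors.

\begin{defn}\label{reg}
Let $\Psi=(r_1,\ldots,r_J)$ be a $K\times J$ matrix. Define $c_1,\ldots,c_K\in\R^K$ successively as follows. If $k>J$, put $r_k=\Lambda c_{k-J}/\lambda_{k-J}$. Subtract from $r_k$ the combination of $c_1,\ldots,c_{k-1}$ that makes its first $k-1$ entries zero. The $k$-th entry of the result is the \emph{pivot} $\pi_k$, and dividing the result by $\pi_k$ gives $c_k$. The model is \emph{$J$-regular} if, for some $H\times J$ matrix $G$ with $\|G\|\le M$, the pivots of $\Psi=\Theta G$ satisfy $\min_k|\pi_k|\ge1/M$.
\end{defn}

Call $\Psi$ \emph{cyclic} if its $(k,l)$ entry is zero unless $k\equiv l\pmod J$, and the remaining entries are bounded away from zero and infinity in absolute value.

\begin{prop}\label{generic}
Under Assumption \ref{a1}, the following hold after enlarging $M$.

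(a) If $\Theta G$ is cyclic for a bounded $H\times J$ matrix $G$, the model is $J$-regular.

(b) If the diagonal of $\Sfy$ is bounded away from zero, the model is $1$-regular.

(c) Let the ratios $\lambda_{k+1}/\lambda_k$ converge, possibly to zero. Let the central subspace be fixed and the $L$-th eigenvalue of $\Sfy$ be bounded away from zero. Then, outside a null set of central subspaces, the model is eventually $L$-regular.
\end{prop}

\subsection{Rate of convergence}

\begin{thm}\label{upper}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\log p=o(T)$. Suppose that either

(i) the model is $J$-regular, and $\omega=\omega_J$ as in \eqref{rate}; or

(ii) $p=o(\lambda_K\sqrt T)$, and $\omega=\lambda_K^{-1}+T^{-1/2}$.

\noindent If $\omega\to0$, there is a random sign matrix $Q$ such that Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\|\hSfy-Q\Sfy Q\|+\max_k|d_k/\lambda_k-1|=O_p(\omega).
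\end{equation}
If the $L$-th eigenvalue of $\Sfy$ is at least $1/M$, then $\|\widehat\Pi-Q\Pi Q\|=O_p(\omega)$. If, in addition, the $L$ leading eigenvalues are at least $1/M$ apart, then, with suitable signs of the eigenvectors,
\[
\|\widehat\psi_j-Q\psi_j\|=O_p(\omega),\qquad j=1,\ldots,L.
\]
\end{thm}

The algorithm is not told which case holds or what $J$ is. Case (ii) contains all pervasive models and puts no condition on $\Theta$ for \eqref{main}, so factors unrelated to the target are allowed there. Case (i) has no restriction on the orders of the strengths beyond $\omega_J\to0$.

The proof explains the product in \eqref{rate}. We eliminate the factors one at a time, from the strongest to the weakest. Multiplying a vector whose strongest remaining factor is the $k$-th by $S/\lambda_k$ inflates its noise variance by a factor of order $1+\rho_k$. With $J$ starting vectors, each multiplication advances the elimination by $J$ factors.

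To forecast, one also needs the current values of the indices. For this purpose we add $\|W^1D^{-1}\|$ to the criterion in Step 2 and set $\widehat f_T=D^{-1}W^{1\prime}x_T$.

\begin{cor}\label{index}
Suppose that all conditions of Theorem \ref{upper} hold and that $\rho_K\to0$. With the modified criterion and suitable signs of the eigenvectors,
\[
\widehat\psi_j'\widehat f_T-\psi_j'f_T=O_p(\lambda_K^{-1/2}+\rho_K^{1/2}+T^{-1/2}),\qquad j=1,\ldots,L.
\]
\end{cor}

\subsection{Optimality}

\begin{thm}\label{lower}
Fix $1\le L\le K$, $H\ge L+1$, $q>4$ and $M_0>0$. There are constants $M,c>0$ with the following property. Let $p\ge K$ and $T\ge2$, and let $\lambda_1,\ldots,\lambda_K>0$ satisfy $\lambda_k\ge(1+1/M_0)\lambda_{k+1}$. Let $\mathcal P$ be the class of $L$-regular models that satisfy Assumptions \ref{a1}--\ref{a3} and whose $k$-th strength lies in $[\lambda_k,2\lambda_k]$ for every $k$. Then every estimator $\widetilde\Sigma$ satisfies
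\[
\sup_{\mathcal P}\ \Pr\Big\{\min_Q\|\widetilde\Sigma-Q\Sfy Q\|\ge c\min(1,\omega_L)\Big\}\ge\frac14 .
\]
If $L<K$, the same holds with $\Pi$ in place of $\Sfy$.
\end{thm}

The proof uses only serially independent models with Gaussian factors and idiosyncratic errors. Together, Theorems \ref{upper} and \ref{lower} show that, when $\log p=o(T)$, the minimax rate over $\mathcal P$ is $\min(1,\omega_L)$. In particular, a uniformly consistent estimator exists exactly when $\omega_L\to0$.

\subsection{Principal components under weak factors}

Theorem \ref{upper} could not be obtained by a sharper analysis of the original procedure.

\begin{prop}\label{pca}
Let $(f_t,u_t,\epsilon_{t+1})$ be independent over time and satisfy Assumption \ref{a2}, with $f_t\sim N(0,I_K)$ and $u_t\sim N(0,I_p)$. If $T\to\infty$ and $\rho_1\to\infty$, the estimator of $\Sfy$ in \cite{fxy} converges to the zero matrix in probability, whatever the link.
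\end{prop}

\section{Examples}

The following examples evaluate \eqref{rate} for $L$-regular models.

Suppose first that all strengths have a common order $\lambda$, and let $r=\lceil K/L\rceil$. Consistent estimation is possible exactly when $\lambda\to\infty$ and $\lambda\gg(p/T)^{1/2}T^{-1/(4r)}$. For instance, let $p=T^2$, $K=2$, $L=1$ and $\lambda=T^{9/20}$. Algorithm \ref{alg} converges at the rate $T^{-3/10}$, while the original estimator tends to zero by Proposition \ref{pca}.

Next let $p=T^2$ and $K=4$, with one pervasive factor and three factors whose strengths have order $T^{2/5}$. Then $\rho_1\to0$, and $\rho_2,\rho_3,\rho_4$ have order $T^{1/5}$. The outcome depends on the number of indices.
\begin{center}
\begin{tabular}{ccc}
\hline\hline
$L$ & Strengths that enter & Minimax rate\\
\hline
1 & $\lambda_4,\lambda_3,\lambda_2,\lambda_1$ & no consistent estimator\\
2 & $\lambda_4,\lambda_2$ & $T^{-1/10}$\\
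3 & $\lambda_4,\lambda_1$ & $T^{-3/10}$\\
\hline\hline
\end{tabular}
\end{center}
A linear link has $L=1$. A nonlinear link with several indices reveals several combinations of the loadings at once, which here makes the problem solvable.

\section{Discussion}

We have found the minimax rate of sufficient forecasting for factors of arbitrary separated strengths, and an estimator that adapts to them. Three limitations should be noted. First, when $\rho_K$ does not tend to zero, we estimate how the target depends on the factors, but we do not claim to recover the realized indices. Second, the lower bound is a worst-case statement over $L$-regular models, and we have not determined the optimal rate for irregular ones. Third, the sample splitting is wasteful, the constants grow with $K$, and we have not studied the procedure numerically.

\appendix
\section{Appendix}

The letters $C$ and $c$ denote positive constants that depend only on the fixed quantities. We use two standard covariance inequalities \citep[Section 1.2]{douk}. If $\xi$ and $\zeta$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then
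\begin{equation}\label{dav}
|\cov(\xi,\zeta)|\le8\alpha^{1-2/s}\|\xi\|_{L^s}\|\zeta\|_{L^s}\quad(s>2),\qquad
|\cov(\xi,\zeta)|\le4\alpha\|\xi\|_\infty\|\zeta\|_\infty .
\end{equation}

\subsection{Proof of Proposition \ref{generic}}

(a) For a cyclic $\Psi$, the elimination acts on each residue class separately. Let $k\equiv l\pmod J$. By induction, $c_k$ is supported on the class of $k$, and its $i$-th entry is proportional to $\Psi_{il}\prod_{1\le j<k/J}(1-\lambda_i/\lambda_{k-jJ})$. Hence its entries with $i\ge k$ in that class are bounded away from zero and infinity. The pivot is $\Psi_{kk}$ for $k\le J$, and $-(c_{k-J})_k(1-\lambda_k/\lambda_{k-J})$ for $k>J$.

(b) For small $c$, a uniformly random unit vector $G\in\R^H$ satisfies $|(\Theta G)_k|\ge c\,(\Sfy)_{kk}^{1/2}$ for all $k$ with positive probability. Apply (a) with $J=1$.

(c) The first $k-1$ entries of $c_k$ vanish, so $\Lambda c_k/\lambda_k$ involves only the ratios $\lambda_i/\lambda_k$ with $i\ge k$. At the limiting ratios, the pivots are rational functions of $\Psi$. The computation in (a) remains valid there, so none of them vanishes identically. Almost every $L$-dimensional subspace thus has a basis $\Psi$ with nonzero limiting pivots. By continuity the pivots are eventually bounded away from zero. The eigenvalue condition gives $\Psi=\Theta G$ with $G$ bounded. \qed

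\subsection{Proof of Theorem \ref{upper}}

Note that $\omega\to0$ implies $\lambda_K\to\infty$ and $T\to\infty$. We begin with a perturbation bound that does not involve $\lambda_1/\lambda_K$.

\begin{lem}\label{orth}
Let $\Lambda$ and $D$ be positive diagonal matrices with nonincreasing entries, and let $\lambda_k\ge(1+c)\lambda_{k+1}$. Suppose that the square matrices $A$ and $Z=\Lambda^{-1/2}AD^{1/2}$ satisfy $\|A'A-I\|+\|Z'Z-I\|\le\varepsilon$, where $\varepsilon$ is sufficiently small. Then $\|A-Q\|+\max_k|d_k/\lambda_k-1|\le C\varepsilon$ for some sign matrix $Q$.
\end{lem}

\begin{proof}
Comparing singular values in $D^{1/2}=A^{-1}\Lambda^{1/2}Z$ gives $d_k/\lambda_k=1+O(\varepsilon)$. Fix $j\ne k$ and let $r=(d_k/\lambda_j)^{1/2}$, which is bounded away from one. We have $Z_{jk}=rA_{jk}$ and $(Z^{-1})_{kj}=r^{-1}(A^{-1})_{kj}$. Since $A^{-1}=A'+O(\varepsilon)$ and $Z^{-1}=Z'+O(\varepsilon)$, it follows that $|r^2-1|\,|A_{jk}|\le C\varepsilon(1+r)$. Thus $|A_{jk}|\le C\varepsilon$. Then $A'A=I+O(\varepsilon)$ gives $|A_{kk}|=1+O(\varepsilon)$.
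\end{proof}

Let $\Lambda_x=\diag(\ell_1,\ldots,\ell_K)$ and $V$ contain the $K$ leading eigenvalues and eigenvectors of $\Sigma_x$. Define
\[
P=I-VV',\qquad \Gamma=\Lambda_x^{-1/2}V',\qquad \|U\|_x^2=\tr\{U'(I+\Sigma_x)U\}.
\]
Since $\|\Sigma_u\|\le C$, Weyl's inequality gives $\lambda_k\le\ell_k\le\lambda_k+C$ and $\|P\Sigma_x\|\le C$. Hence $\|PB\|\le C$, $\|\Gamma'\|_x\le C$, and every vector $w$ satisfies
\begin{equation}\label{xnorm}
\|w\|_x\le C(\|\Lambda_x\Gamma w\|+\|Pw\|).
\end{equation}

Apply Lemma \ref{orth} with $A=B'\Gamma'$, $D=\Lambda_x$ and $Z=\Lambda^{-1/2}B'V$. Here $A'A=I-\Gamma\Sigma_u\Gamma'$. If $P_B$ projects onto the orthogonal complement of $\col(B)$, then $Z'Z=I-V'P_BV$ and $P_BV=P_B\Sigma_uV\Lambda_x^{-1}$. So we may take $\varepsilon=C/\lambda_K$. After choosing the signs of the columns of $V$, and because $\|\Theta\|\le1$,
\begin{equation}\label{pop}
\Gamma B=I+O(\lambda_K^{-1}),\qquad \Gamma m=\Theta+O(\lambda_K^{-1}),\qquad \|Pm\|\le C.
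\end{equation}

\begin{lem}\label{block}
Let $S$ and $\widehat m$ come from one block. Let $\mathcal U\subset\R^p$ be a subspace of bounded dimension determined by the earlier blocks. Uniformly in $v,w\in\mathcal U$,
\begin{gather}
|v'(S-\Sigma_x)w|\le O_p(T^{-1/2})\|v\|_x\|w\|_x,\qquad \|v'(\widehat m-m)\|\le O_p(T^{-1/2})\|v\|_x,\label{b1}\\
\|PSw\|\le O_p(\gamma)\|w\|_x,\qquad \|P\widehat m\|=O_p(\gamma).\label{b2}
\end{gather}
\end{lem}

\begin{proof}
First let $v$ and $w$ be deterministic. Assumption \ref{a3} gives $\|v'x_t\|_{L^q}\le C\|v\|_x$. By \eqref{dav} with $s=q/2$,
\begin{equation}\label{var}
E\{v'(S-\Sigma_x)w\}^2\le CT^{-1}\|v\|_x^2\|w\|_x^2 .
\end{equation}
Summing over the columns $v$ of $P$ yields $E\|P(S-\Sigma_x)w\|^2\le C(p/T)\|w\|_x^2$. Hence $E\|PSw\|^2\le C\gamma^2\|w\|_x^2$.

Write $\widehat m=B\bar\Theta+\bar u$, with $\bar\Theta=n^{-1}\sum f_t\widehat g_t'$ and $\bar u=n^{-1}\sum u_t\widehat g_t'$. The $\widehat g_t$ are bounded and independent of $\{u_t\}$. So \eqref{dav} gives $E\|v'\bar u\|^2\le C\|v\|^2/T$, and therefore $E\|\bar u\|_F^2\le Cp/T$.

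By Chebyshev's inequality, $F_y$ at the $h$-th sample cut point is $h/H+O_p(T^{-1/2})$. On the event that these deviations are at most $\eta$, replacing $\widehat g_t$ by $g_t$ changes $\bar\Theta$ by at most
\[
Cn^{-1}\sum_t\sum_{h<H}\|f_t\|\,1\{|F_y(y_{t+1})-h/H|\le\eta\},
\]
whose mean is at most $C\eta$. Also $n^{-1}\sum f_tg_t'=\Theta+O_p(T^{-1/2})$. Thus $\bar\Theta=\Theta+O_p(T^{-1/2})$. As $\|B'v\|\le\|v\|_x$ and $\|PB\|\le C$, the lemma follows for deterministic vectors.

We now pass to random vectors. Let $\Xi$ be a matrix with $d\le p^2$ columns, determined by the variables of the current block, such that $E\|\Xi\xi\|^2\le\|\xi\|^2$ for all deterministic $\xi$. The event $\mathcal G=\{\|\Xi\|_F^2\le dT\}$ has probability at least $1-1/T$. Let $\xi$ be a unit vector determined by the earlier blocks. The second inequality in \eqref{dav}, applied to $\xi_i\xi_k$ and $(\Xi'\Xi)_{ik}1_{\mathcal G}$, gives
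\begin{equation}\label{dec}
E\|\Xi\xi\|^21_{\mathcal G}\le1+4d^3T\alpha(n)=1+o(1),
\end{equation}
because $\log p=o(T)$. So $\|\Xi\xi\|=O_p(1)$.

Take a basis of $\mathcal U$ that is orthonormal for $\|\cdot\|_x$, and work in coordinates where this norm is Euclidean. After rescaling, \eqref{dec} applies to the maps $w\mapsto PSw$ and $v\mapsto\bar u'v$ at each basis vector. For the bilinear form, take $\xi=v\otimes w$. The proof of \eqref{dec} uses the second-moment bound only at coordinate vectors and at possible values of $\xi$. These are all tensor products, so \eqref{var} suffices. Linearity and the bounded dimension give uniformity over $\mathcal U$.
\end{proof}

The next lemma shows that the criterion bounds the error of all candidates at once. For a candidate, put
\[
A_a=\Lambda_x^{1/2}V'W^aD^{-1},\qquad Z_a=V'W^aD^{-1/2}=\Lambda_x^{-1/2}A_aD^{1/2}.
\]

\begin{lem}\label{valid}
Uniformly over candidates, $\|PW^a\|\le O_p(\gamma)\tau$ and, for $a<b$,
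\begin{equation}\label{cross}
\begin{split}
D^{-1/2}W^{a\prime}W^bD^{-1/2}&=Z_a'Z_b+O_p(\Pen),\\
D^{-1}W^{a\prime}S_*W^bD^{-1}&=A_a'A_b+O_p(\Pen).
\end{split}
\end{equation}
Any data-dependent candidate with $\cC=o_p(1)$ satisfies, for some sign matrix $Q$,
\[
\|A_1-Q\|+\max_k|d_k/\lambda_k-1|+\|\widehat\Theta-Q\Theta\|=O_p(\cC+\lambda_K^{-1}+T^{-1/2}).
\]
\end{lem}

\begin{proof}
Let $\cW_0^a=\col(\widehat V,\widehat m^a)$ and $\cW_j^a=\cW_{j-1}^a+S_j^a\cW_{j-1}^a$. These spaces have dimension at most $2^K(K+H)$ and do not depend on the candidate. The columns of $W_j^a$ and $U_{j+1}^a$ lie in $\cW_j^a$. All applications of Lemma \ref{block} below are therefore uniform over candidates. By \eqref{b1} for the last block, $\|\cdot\|_*$ and $\|\cdot\|_x$ agree within a factor of two on these spaces, with probability tending to one. The bound on $\|PW^a\|$ now follows from \eqref{rec} and \eqref{b2}.

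Since $P$ commutes with $\Sigma_x$, we can write $PW_j^a=R_j^a+N_j^a$, where
\begin{align*}
R_0^a&=P(\widehat V,m)G_0^a,&R_j^a&=R_{j-1}^aG_j^a+\Sigma_xR_{j-1}^a\widetilde G_j^a,\\
N_0^a&=P(0,\widehat m^a-m)G_0^a,&N_j^a&=N_{j-1}^aG_j^a+\Sigma_xN_{j-1}^a\widetilde G_j^a+P(S_j^a-\Sigma_x)U_j^a .
\end{align*}
We have $\|R_j^a\|\le C\beta$. The columns of $R_j^a$ lie in $\sum_{i=0}^K\Sigma_x^iP\,\col(\widehat V,m)$, which is determined by the first block.

Let $\mathcal Z\subset\col(P)$ have bounded dimension and be determined by the blocks preceding that of $\widehat m^a$. Unroll the recursion for $N_K^a$. For $z\in\mathcal Z$, each term of $z'N_K^a$ is $(\Sigma_x^iz)'(0,\widehat m^a-m)G_0^a$ or $(\Sigma_x^iz)'(S_j^a-\Sigma_x)U_j^a$ with $i\le K$, multiplied by a matrix of norm at most one. Since $\|\Sigma_x^iz\|_x\le C\|z\|$, \eqref{b1} gives
\begin{equation}\label{diffuse}
\|z'N_K^a\|\le O_p(T^{-1/2})\,\tau\|z\|\qquad(z\in\mathcal Z).
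\end{equation}
For $a<b$ and $i\in\{0,1\}$,
\[
W^{a\prime}P\Sigma_x^iW^b=(\Sigma_x^iPW^a)'N_K^b+N_K^{a\prime}\Sigma_x^iR_K^b+R_K^{a\prime}\Sigma_x^iR_K^b .
\]
The order of the blocks allows \eqref{diffuse} to be used on the first two terms. So this matrix is $O_p(\gamma\tau^2/\sqrt T+\beta^2)$. Now use $I=VV'+P$, $\Sigma_x=V\Lambda_xV'+P\Sigma_x$, $d_K\ge1$, and \eqref{b1} for $S_*$. This proves \eqref{cross}.

Suppose that $\cC=o_p(1)$. By \eqref{cross}, $A_a'A_b=I+O_p(\cC)$ for $a\ne b$. With probability tending to one, all $A_a$ are then invertible, and
\[
A_1'A_1=(A_1'A_2)(A_3'A_2)^{-1}(A_3'A_1)=I+O_p(\cC).
\]
In the same way $Z_1'Z_1=I+O_p(\cC)$. Lemma \ref{orth}, with $\Lambda_x$ in place of $\Lambda$, gives $A_1=Q+O_p(\cC)$ and $d_k/\ell_k=1+O_p(\cC)$. Finally,
\[
\widehat\Theta=A_1'\Gamma m+D^{-1}(R_K^1+N_K^1)'Pm+D^{-1}W^{1\prime}(\widehat m_*-m).
\]
By \eqref{pop}, the first term is $Q\Theta+O_p(\cC+\lambda_K^{-1})$. By \eqref{diffuse}, the second is $O_p(\beta+\tau/\sqrt T)/d_K$. By \eqref{b1}, the third is $O_p(T^{-1/2})\|W^1D^{-1}\|_*$. As $s\le1+s^2$, the last two terms are $O_p(\Pen+\lambda_K^{-1}+T^{-1/2})$.
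\end{proof}

It remains to exhibit one good candidate, which may depend on unknown quantities. In case (i), let $\nu_k^2=\prod_{1\le j<k/J}(1+\rho_{k-jJ})$. This is nondecreasing in $k$, because $\rho_k$ is increasing. In case (ii), let $\nu_K=1$.

\begin{lem}\label{exist}
With probability tending to one, there is a candidate with $D=\Lambda_x$ and $\Gamma W^a=I$ for $a=1,2,3$. It can be chosen so that $\beta=O_p(1)$ and $\tau=O_p(\nu_K)$.
\end{lem}

\begin{proof}
Fix $a$ and drop it from the notation. It is enough to use matrices $G_j,\widetilde G_j$ whose norms are at most some $R=O_p(1)$ with $R\ge1$. Indeed, dividing them by $R$ and multiplying $G_0$ by $R^K$ leaves $W_K$ unchanged and increases $\beta$ and $\tau$ by a factor of at most $R^K$.

\emph{Case (i).} We construct vectors $w_1,\ldots,w_K$ such that $\widehat c_k=\Gamma w_k$ has its first $k-1$ entries equal to zero and its $k$-th entry equal to one, and
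\begin{equation}\label{ind}
\widehat c_k=c_k+o_p(1),\qquad \|Pw_k\|=O_p(\gamma\nu_k).
\end{equation}
The vectors $r_k$ and $c_k$ of Definition \ref{reg} are bounded, by induction and the bound on the pivots.

For $k\le J$, let $\widetilde w_k$ be the $k$-th column of $\widehat mG$. By \eqref{pop} and Lemma \ref{block}, $\Gamma\widetilde w_k=r_k+o_p(1)$ and $\|P\widetilde w_k\|=O_p(\gamma)$.

For $k>J$, put $j=k-J$ and $\widetilde w_k=S_jw_j/\ell_j$. The exact zeros of $\widehat c_j$ give $\|\Lambda_x\widehat c_j\|\le\ell_j\|\widehat c_j\|$. By \eqref{xnorm} and the induction hypothesis,
\begin{equation}\label{step}
\|w_j/\ell_j\|_x=O_p(1+\gamma\nu_j/\lambda_j)=O_p(\nu_k).
\end{equation}
The vector $w_j$ depends only on blocks preceding that of $S_j$. Lemma \ref{block} gives $\|P\widetilde w_k\|=O_p(\gamma\nu_k)$ and
\[
\Gamma\widetilde w_k=\Lambda_x\widehat c_j/\ell_j+O_p(T^{-1/2}\nu_k)=r_k+o_p(1).
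\]
Here we used $\omega_J\to0$, and $\ell_i/\ell_j-\lambda_i/\lambda_j\to0$ for $i\ge j$.

In both cases, subtract from $\widetilde w_k$ the combination of $w_1,\ldots,w_{k-1}$ that makes the first $k-1$ entries of $\Gamma\widetilde w_k$ zero. Then divide by the resulting $k$-th entry to obtain $w_k$. The coefficients are $O_p(1)$, and the divisor is $\pi_k+o_p(1)$. Since $\nu_k$ is nondecreasing, \eqref{ind} follows.

For $0\le j\le K-J$, set $W_j=(w_1,\ldots,w_{J+j},0,\ldots,0)$. These matrices obey \eqref{rec} with coefficients of order $O_p(1)$. The only nonzero column of $U_j$ is an $O_p(1)$ multiple of $w_j/\ell_j$, so \eqref{step} gives $\tau=O_p(\nu_K)$. In the remaining steps take $\widetilde G_j=0$ and $G_j=I$, except that $G_K=(\widehat c_1,\ldots,\widehat c_K)^{-1}$. This is the inverse of a unit triangular matrix with $O_p(1)$ entries, and it yields $\Gamma W_K=I$.

\emph{Case (ii).} Let $S$ come from the first block. By \eqref{var}, $\Gamma S\Gamma'=I+o_p(1)$ and $\|PSP\|=O_p(1+p/\sqrt T)=o_p(\lambda_K)$. By the Courant--Fischer theorem, every unit vector $w\in\col(\widehat V)$ satisfies
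\[
(1-o_p(1))\ell_K\le\lambda_{\min}(V'SV)\le w'Sw\le(2+o_p(1))\|\Lambda_x^{1/2}V'w\|^2+o_p(\lambda_K).
\]
So $(\Lambda_x^{1/2}V'\widehat V)^{-1}=o_p(1)$. Put $W_0=\widehat V(\Lambda_x^{1/2}V'\widehat V)^{-1}$. Then $\Gamma\Sigma_xW_0=I$ and $\|W_0\|_x=O_p(1)$, so $\Gamma S_1W_0=I+o_p(1)$ by \eqref{b1}. Take $G_1=0$ and $\widetilde G_1=(\Gamma S_1W_0)^{-1}$, and let the later steps leave $W_1$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The candidate of Lemma \ref{exist} has $A_a=Z_a=I$, so $\Fit=O_p(\Pen)$ by \eqref{cross}. It also has $W^a=V\Lambda_x^{1/2}+PW^a$ with $\|PW^a\|=O_p(\gamma\nu_K)$. Therefore
\begin{align*}
\Pen&=O_p\Big\{\frac1{\lambda_K}+\frac1{\sqrt T}\Big(1+\frac{\gamma\nu_K^2}{\lambda_K}+\frac{\gamma^2\nu_K^2}{\lambda_K^2}\Big)\Big\}\\
&=O_p\{\lambda_K^{-1}+T^{-1/2}(1+\rho_K)\nu_K^2\}=O_p(\omega),
\end{align*}
where in case (ii) we used $\rho_K\to0$. The candidate chosen in Step 2 thus has $\cC=O_p(\omega)$, and Lemma \ref{valid} gives \eqref{main}. The statements on $\widehat\Pi$ and $\widehat\psi_j$ follow from the theorem of \cite{dk}, which bounds the change in a spectral projection by a constant times the perturbation divided by the eigenvalue gap.
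\end{proof}

\begin{proof}[Proof of Corollary \ref{index}]
Let $\bar\omega=\lambda_K^{-1/2}+\rho_K^{1/2}+T^{-1/2}$. Now $\nu_K=O(1)$, so the candidate of Lemma \ref{exist} has $\cC+\|W^1D^{-1}\|=O_p(\bar\omega)$. The same then holds for the chosen candidate. By Lemma \ref{valid}, $A_1=Q+O_p(\bar\omega)$ and $\widehat\psi_j=Q\psi_j+O_p(\bar\omega)$. Moreover,
\[
\widehat f_T=A_1'\Gamma Bf_T+D^{-1}W^{1\prime}(PBf_T+u_T).
\]
The argument for \eqref{dec}, with $\Xi$ a multiple of $u_T'$, gives $|w'u_T|\le O_p(1)\|w\|$ uniformly on $\cW_K^1$. Hence $\widehat f_T=Qf_T+O_p(\bar\omega)$ by \eqref{pop}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

The following lemma is a form of the information-percolation bound. The comparison with erasure channels in its proof is due to \cite{pw}; see also \cite{ab}.

\begin{lem}\label{perc}
Put independent uniform signs on the vertices of a finite simple graph, and let $\chi_e$ be the product of the signs at the ends of the edge $e$. One observes the signs in a vertex set $\mathcal R$ and all $Y_e=\sqrt{s_e}\chi_e+\zeta_e$, where the $\zeta_e$ are independent standard normal. Let $\mathbb P$ be the law of the observations. Let $\mathbb P^0$ be their law when $s_e$ is replaced by zero on an edge set $\mathcal E_0$. Then
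\[
\KL(\mathbb P\,\|\,\mathbb P^0)\le\frac12\sum_{e\in\mathcal E_0}s_e^2+\sum_{\wp}|\wp|\prod_{e\in\wp}s_e .
\]
Here $\wp$ ranges over those cycles, and those self-avoiding paths with both ends in $\mathcal R$, that contain an edge of $\mathcal E_0$, and $|\wp|$ is the number of edges.
\end{lem}

\begin{proof}
Apply the chain rule, revealing the edges of $\mathcal E_0$ last and one at a time. Let $\mu_e$ be the conditional mean of $\chi_e$ given the preceding observations. The conditional divergence at $e$ is at most the logarithm of the second moment of the likelihood ratio, which is
\[
\log(\cosh s_e+\mu_e^2\sinh s_e)\le s_e^2/2+s_e\mu_e^2 .
\]
By Jensen's inequality, $E\mu_e^2$ can only increase if we condition on all observations other than $Y_e$. We bound this larger quantity.

Let $\chi$ be a sign with $\Pr(\chi=1)=\vartheta\in(0,1)$, and let $Y=\sqrt s\chi+\zeta$ have conditional densities $p_\pm$. By the Cauchy--Schwarz inequality,
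\[
\frac{\mathrm{var}\{E(\chi\mid Y)\}}{\mathrm{var}(\chi)}
=\int\frac{\vartheta(1-\vartheta)(p_+-p_-)^2}{\vartheta p_++(1-\vartheta)p_-}
\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2(1-e^{-s/2})\le s .
\]
The ratio is also at most one. For the erasure channel that shows $\chi$ with probability $\min(1,s)$ and otherwise shows nothing, the ratio equals $\min(1,s)$.

Fix $e'\ne e$ and condition on all observations except those on $e$ and $e'$. Then $\chi_e$ is independent of $Y_{e'}$ given $\chi_{e'}$, and its conditional mean is affine in $\chi_{e'}$. So replacing $Y_{e'}$ by the erasure channel does not decrease the second moment of the conditional mean of $\chi_e$. Make this replacement for every $e'\ne e$ in turn, and call an edge open if its product is shown.

Suppose that the ends of $e$ lie in different open clusters, one of which misses $\mathcal R$. Flipping that cluster preserves the observations and changes $\chi_e$, so the conditional mean of $\chi_e$ is zero. In every other case, $e$ together with some open edges forms a cycle or a self-avoiding path with both ends in $\mathcal R$. The union bound gives $s_eE\mu_e^2\le\sum_{\wp\ni e}\prod_{e'\in\wp}s_{e'}$. Summing over $e\in\mathcal E_0$ completes the proof.
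\end{proof}

We prove the theorem in five steps. Constants now depend on $K,L,H,q$ and $M_0$.

\medskip\noindent\emph{Step 1: the base model.}
Let $\Phi$ be cyclic with orthonormal columns, and let $\phi$ be its column supported on $\mathcal K=\{K,K-L,K-2L,\ldots\}$. In this proof, $\phi_k$ denotes the $k$-th entry of $\phi$. Each column has equal entries on its support, except that the entry of $\phi$ at $k_0=\min\mathcal K$ may be doubled before normalization. Step 3 decides between these two choices.

Let $f_t$, $u_t$ and $e_t\in\R^L$ be independent standard normal vectors, independent over time, and put $w_t=\Phi'f_t+e_t$. Partition $\R^L$ into $H$ cells of equal probability under $N(0,2I_L)$. For $l\le L$, take the $l$-th cell of the form $\{w_1\le t_1,\ldots,w_{l-1}\le t_{l-1},w_l>t_l\}$. Its centroid has a positive $l$-th entry, followed by zeros. Let $y_{t+1}$ be the number of the cell containing $w_t$, plus an independent uniform variable on $(0,1)$.

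The slices correspond to the cells, and $\Theta=\frac12\Phi E(w_tg_t')$, where the fixed matrix $E(w_tg_t')$ has rank $L$. By Proposition \ref{generic}(a), this model belongs to $\mathcal P$ for every $B$ with $B'B=\Lambda$, if $M$ is large.

\medskip\noindent\emph{Step 2: the perturbed model.}
Let $\rho_0=384K^2$, $\cN=\{K\}\cup\{k\in\mathcal K:\rho_k>\rho_0\}$ and $r=|\cN|$. Let $a$ be a unit vector supported on $\cN$ with
\begin{equation}\label{adef}
a_k\propto\frac1{\phi_k\lambda_k\varpi_k},\qquad \varpi_k=\prod_{i\in\cN\setminus\{k\}}(\lambda_k-\lambda_i).
\end{equation}
Lagrange interpolation gives
\begin{equation}\label{aorth}
a'\Lambda^j\phi=0\qquad(1\le j<r).
\end{equation}
The separation of the strengths gives $|\varpi_k|\ge c\prod_{i\in\cN\setminus\{K\}}\lambda_i\ge c|\varpi_K|$. Hence $|a_k|\le C|a_K|\lambda_K/\lambda_k$ and $|a_K|\ge c$. By \eqref{aorth},
\[
a'\phi=a'\prod_{i\in\cN\setminus\{K\}}(I-\Lambda/\lambda_i)\,\phi=a_K\phi_K\prod_{i\in\cN\setminus\{K\}}(1-\lambda_K/\lambda_i).
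\]
It follows that
\begin{equation}\label{abound}
|a'\phi|\ge c,\qquad a'\Lambda a\le C\lambda_K .
\end{equation}

Let $z_t$ be further independent standard normal variables. Keep $y_{t+1}$ as before, and let
\begin{equation}\label{alt}
x_t=B(f_t+\sqrt\delta\,az_t)+u_t .
\end{equation}
To put this model in canonical form, define $\Upsilon(\delta)$ and a diagonal matrix $\widetilde\Lambda(\delta)$ by $\Upsilon(0)=I$, $\widetilde\Lambda(0)=\Lambda$ and
\[
\frac{d\Upsilon}{d\delta}=\Omega\Upsilon,\qquad \frac{d\log\widetilde\lambda_k}{d\delta}=\widetilde a_k^2,
\]
where
\[
\widetilde a=\Upsilon a,\qquad \Omega_{kk}=-\frac{\widetilde a_k^2}2,\qquad \Omega_{ki}=\frac{\widetilde a_k\widetilde a_i\widetilde\lambda_i}{\widetilde\lambda_k-\widetilde\lambda_i}\quad(i\ne k).
\]
By separation, the right-hand sides are bounded and Lipschitz in $(\Upsilon,\log\widetilde\lambda)$ on a neighborhood of fixed radius of the initial point, uniformly in $\Lambda$. So for $0\le\delta\le c$ the solution exists, $\lambda_k\le\widetilde\lambda_k\le(1+C\delta)\lambda_k$, and $\Upsilon=I+\delta\Omega(0)+O(\delta^2)$.

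Direct calculation gives $\Omega+\Omega'=-\widetilde a\widetilde a'$ and $\Omega'\widetilde\Lambda+\widetilde\Lambda\Omega+d\widetilde\Lambda/d\delta=0$. Differentiation then shows that
\[
(\Upsilon'\Upsilon)^{-1}=I+\delta aa',\qquad \Upsilon'\widetilde\Lambda\Upsilon=\Lambda .
\]
Thus \eqref{alt} has canonical factors $\widetilde f_t=\Upsilon(f_t+\sqrt\delta az_t)\sim N(0,I)$, loadings $B\Upsilon^{-1}$ and strengths $\widetilde\Lambda$.

By joint normality, $w_t$ equals $(\Upsilon\Phi)'\widetilde f_t$ plus an error independent of $\widetilde f_t$. So \eqref{m1} holds with central subspace $\col(\Upsilon\Phi)$, and $\Theta$ becomes $\Upsilon\Theta$. The matrix $\Upsilon$ acts only on the coordinates in $\cN$, so $\Upsilon\Phi$ is still cyclic. Hence the perturbed model belongs to $\mathcal P$ for $\delta\le c$.

\medskip\noindent\emph{Step 3: separation of the targets.}
The perturbation lowers the trace of $\Sfy$ by $\delta(1+\delta)^{-1}a'\Sfy a$. This is at least $c\delta$ by \eqref{abound}. The trace is unaffected by sign changes.

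Now let $L<K$, so that $k_0\ne K$. For $k\in\mathcal K$, put $\eta_k=-(\Omega(0)\phi)_k/\phi_k$. Then
\[
\bar\eta:=\sum_{k\in\mathcal K}\phi_k^2\eta_k=(a'\phi)^2/2\ge c.
\]
The entry $\Pi_{kk}$, which is also unaffected by sign changes, moves by $-2\delta\phi_k^2(\eta_k-\bar\eta)+O(\delta^2)$. It suffices to show that $\max_k|\eta_k-\bar\eta|\ge\bar\eta/4$ for one of the two choices of $\phi$.

If $k_0\notin\cN$, this holds because $\eta_{k_0}=0$. Otherwise, \eqref{adef} shows that $\eta_k$ is $a_k^2$ times a number that does not depend on $\phi$. If the inequality failed for both choices, both values of $\eta_{k_0}/\eta_K$ would lie in $[3/5,5/3]$. But by \eqref{adef} they differ by a factor of four, a contradiction.

So, for small $\delta$, both targets move by at least $c\delta$ modulo signs. Neither target depends on which $B$ with $B'B=\Lambda$ is used, so we may average over a prior on such $B$. Let $\mathbb P_\delta$ be the resulting law of the data. By Le Cam's two-point argument and Pinsker's inequality \citep[Chapter 2]{tsy}, if $\KL(\mathbb P_\delta\|\mathbb P_0)\le1/2$, every estimator has error at least $c\delta/2$ with probability at least $1/4$ in one of these models.

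\medskip\noindent\emph{Step 4: the terms $\lambda_K^{-1}$ and $T^{-1/2}$.}
Let $\delta=c\min(1,\lambda_K^{-1})$. We can also read \eqref{alt} as the base model with idiosyncratic error $u_t+\sqrt\delta Baz_t$. By \eqref{abound}, this error has a covariance matrix of bounded norm, so this model lies in $\mathcal P$. Two members of $\mathcal P$ thus have the same law, and their targets are $c\delta$ apart. This gives the lower bound $c\min(1,\lambda_K^{-1})$.

Next, $(f_t+\sqrt\delta az_t,w_t)$ is a centered normal vector. Its covariance matrix is bounded below and changes by $\delta$ in norm. Hence $\KL(\mathbb P_\delta\|\mathbb P_0)\le CT\delta^2$, which gives the lower bound $cT^{-1/2}$. The theorem is now proved when $\rho_K\le\rho_0$.

\medskip\noindent\emph{Step 5: the product.}
Assume $\rho_K>\rho_0$, so that $\rho_k>\rho_0$ for all $k\in\cN$. Work in $\R^{\cN}$, and let $\theta$ be the normalized restriction of $\phi$. Apply the Gram--Schmidt process to $\theta,\Lambda\theta,\ldots,\Lambda^{r-1}\theta$ to obtain $v_1,\ldots,v_r$. Apply it to $\Lambda^{1/2}v_1,\ldots,\Lambda^{1/2}v_r$ to obtain $l_1,\ldots,l_r$. Put $v_{r+1}=\sqrt\delta a$ and $\kappa_{jk}=l_j'\Lambda^{1/2}v_k$.

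By construction $\kappa_{jk}=0$ for $k<j$. Since $\Lambda^{1/2}l_j$ lies in the span of $\Lambda\theta,\ldots,\Lambda^j\theta$, we also have $\kappa_{jk}=0$ for $k>j+1$; when $k=r+1$ this uses \eqref{aorth}. Consequently $\kappa_{jj}\kappa_{j,j+1}=v_j'\Lambda v_{j+1}$. The component of $\Lambda^{r-1}\theta$ along $v_r$ is $\prod_{j<r}v_j'\Lambda v_{j+1}$. Using \eqref{aorth} and then the Cayley--Hamilton theorem, we get
\begin{equation}\label{prod}
\prod_{j=1}^r|\kappa_{jj}\kappa_{j,j+1}|=\sqrt\delta\,|a'\Lambda^r\theta|=\sqrt\delta\,|a'\theta|\prod_{k\in\cN}\lambda_k\le\sqrt\delta\prod_{k\in\cN}\lambda_k .
\end{equation}
With $\bar\lambda=\max_{k\in\cN}\lambda_k$, we also have $\kappa_{jk}^2\le\bar\lambda$ and $\kappa_{r,r+1}^2\le\delta\bar\lambda$.

Divide the predictors into $K$ groups of sizes $p_j\ge p/(2K)$. For $i$ in group $j\le r$, let $b_i=\sigma_ip_j^{-1/2}\Lambda^{1/2}l_j$, where the $\sigma_i$ are independent uniform signs. Assign each factor $k\notin\cN$ to its own group $j>r$, which loads only on that factor, with coefficient $(\lambda_k/p_j)^{1/2}$. Then $B'B=\Lambda$ for every choice of signs.

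The variables $\xi_{kt}=v_k'f_t$ for $k\le r$, and $\xi_{r+1,t}=z_t$, are independent standard normal. For $i$ in group $j\le r$, we may represent $x_{it}$ as $(Y_{ijt}+Y_{i,j+1,t})/\sqrt2$, where
\[
Y_{ikt}=\sigma_i(2/p_j)^{1/2}\kappa_{jk}\xi_{kt}+\zeta_{ikt}\qquad(k=j,j+1)
\]
and the $\zeta_{ikt}$ are independent standard normal. Reveal all $Y_{ikt}$, all $|\xi_{kt}|$, all $\xi_{1t}$, the factors outside $\cN$, the predictors in the groups $j>r$, and the errors in the target. These variables determine the data, so the divergence can only increase.

Conditionally on the $|\xi_{kt}|$, we are in the setting of Lemma \ref{perc}; the other revealed variables are independent of this experiment and have the same law for all $\delta$. The vertices are the predictors $i$, with signs $\sigma_i$, and the pairs $(k,t)$, with the signs of $\xi_{kt}$. Call $k$ the level of $(k,t)$. The set $\mathcal R$ consists of the pairs of level 1, and $\mathcal E_0$ consists of the edges at level $r+1$. The edge from a predictor in group $j$ to $(k,t)$ has $s_e\le4K\kappa_{jk}^2\xi_{kt}^2/p$.

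We average the bound of Lemma \ref{perc} over the $|\xi_{kt}|$. A path or cycle is a sequence of moves $(k,t)\to i\to(k',t')$, where $i$ is in group $j$ and $k,k'\in\{j,j+1\}$. For $s$ moves there are at most $(r+1)4^s$ sequences of levels and groups. Fix one of them. Each pair $(k,t)$ meets at most two edges of the path, and $E\xi_{kt}^4=3$. After summation over $i$ and $t'$, a move therefore contributes a factor of at most
\begin{equation}\label{move}
48K^2\,T\kappa_{jk}^2\kappa_{jk'}^2/p\le48K^2/\rho_0=1/8 .
\end{equation}

A cycle through level $r+1$ has two edges that each carry an extra factor $\delta$. So the cycles contribute at most $C\delta^2\sum_ss2^{-s}$. Likewise $\sum_{e\in\mathcal E_0}Es_e^2\le\delta^2$.

A path with both ends at level 1 that reaches level $r+1$ contains, for every $j\le r$, a move from level $j$ to $j+1$ and a move back. Both go through group $j$. By \eqref{prod}, these $2r$ moves contribute at most $C\delta^2\prod_{k\in\cN}\rho_k^{-2}$ together. The other moves obey \eqref{move}, and there are $T$ starting points. Summing over $s$ gives
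\[
\KL(\mathbb P_\delta\|\mathbb P_0)\le C\delta^2\Big(1+T\prod_{k\in\cN}\rho_k^{-2}\Big).
\]
We may thus take $\delta=c\min(1,T^{-1/2}\prod_{k\in\cN}\rho_k)$. Since $\prod_{k\in\mathcal K}(1+\rho_k)\le C\prod_{k\in\cN}\rho_k$, this and Step 4 prove the theorem. \qed

\subsection{Proof of Proposition \ref{pca}}

Let $X=(x_1,\ldots,x_T)$. The estimated factors are $\sqrt T$ times the leading eigenvectors of $X'X$, and the estimator is the average outer product of their slice means. The joint law of $X'X$ and the target depends on $B$ only through $B'B$. We may therefore split the predictors into $K$ groups as in Step 5, and let predictor $i$ in group $k$ load only on factor $k$, with coefficient $\sigma_i(\lambda_k/p_k)^{1/2}$.

Condition on all $|f_{kt}|$ and apply Lemma \ref{perc}, taking $\mathcal E_0$ to be all edges and $\mathcal R=\{(k,t):t\le2\}$. As in \eqref{move}, each move contributes at most $C/\rho_1$, and so does $\sum_eEs_e^2$. Paths have only $2K$ starting points. So the divergence tends to zero. The law of $(X,y_2,y_3)$ is thus within $o(1)$, in total variation, of a law under which the three components are independent.

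Fix a slice and let $\iota_t=1\{y_{t+1}\in I_h\}-1/H$. By the preceding paragraph and exchangeability, $E|E(\iota_s\iota_t\mid X)|\to0$ uniformly in $s\ne t$. Every unit vector $v$ determined by $X$ therefore satisfies
\[
E(v'\iota)^2\le E\|E(\iota\iota'\mid X)\|_F=o(T).
\]
A leading eigenvector $v$ of $X'X$ is, up to sign, uniform on the sphere, because $X$ has independent and identically distributed centered normal columns. Hence $E(\sum_tv_t)^2=1$. Finally, passing from population to sample slices changes $o_p(T)$ indicators, which has a negligible effect by the Cauchy--Schwarz inequality. All slice means of the estimated factors are therefore $o_p(1)$. \qed

\begin{thebibliography}{99}\small
\bibitem[Abbe and Boix-Adser\`a(2020)]{ab} Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability} 30.
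\bibitem[Anderson and Rubin(1956)]{ar} Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium} 5.
\bibitem[Bai and Ng(2006)]{bn06} Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74.
\bibitem[Bai and Ng(2023)]{bn23} Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235.
\bibitem[Baik et al.(2005)]{bbp} Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33.
\bibitem[Cook et al.(2007)]{clc} Cook, R. D., Li, B. and Chiaromonte, F. (2007). Dimension reduction in regression without matrix inversion. \emph{Biometrika} 94.
\bibitem[Davis and Kahan(1970)]{dk} Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7.
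\bibitem[Doukhan(1994)]{douk} Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.
\bibitem[Fan et al.(2017)]{fxy} Fan, J., Xue, L. and Yao, J. (2017). Sufficient forecasting using factor models. \emph{Journal of Econometrics} 201, 292--306. arXiv:1505.07414.
\bibitem[Giglio et al.(2023)]{gxz} Giglio, S., Xiu, D. and Zhang, D. (2023). Prediction when factors are weak. Working paper.
\bibitem[Golub and Kahan(1965)]{gk} Golub, G. and Kahan, W. (1965). Calculating the singular values and pseudo-inverse of a matrix. \emph{SIAM Journal on Numerical Analysis} 2.
\bibitem[Jiang et al.(2025)]{juy} Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.
\bibitem[Kelly and Pruitt(2015)]{kp} Kelly, B. and Pruitt, S. (2015). The three-pass regression filter: a new approach to forecasting using many predictors. \emph{Journal of Econometrics} 186.
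\bibitem[Kong and Valiant(2018)]{kv} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem[Li(1991)]{li} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association} 86.
\bibitem[Li et al.(2007)]{lct} Li, L., Cook, R. D. and Tsai, C.-L. (2007). Partial inverse regression. \emph{Biometrika} 94.
\bibitem[Luo et al.(2022)]{lxyy} Luo, W., Xue, L., Yao, J. and Yu, X. (2022). Inverse moment methods for sufficient forecasting using high-dimensional predictors. \emph{Biometrika} 109, 473--487.
\bibitem[Onatski(2012)]{onatski} Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168.
\bibitem[Paul(2007)]{paul} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica} 17.
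\bibitem[Polyanskiy and Wu(2020)]{pw} Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning} 2.
\bibitem[Stock and Watson(2002)]{sw} Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Yu et al.(2022)]{yyx} Yu, X., Yao, J. and Xue, L. (2022). Nonparametric estimation and conformal inference of the sufficient forecasting with a diverging number of factors. \emph{Journal of Business \& Economic Statistics} 40.
\end{thebibliography}

\end{document}
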